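\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
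\newcommand{\err}{\mathrm{err}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Run}{\mathsf{Run}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Power of Membership Queries in\\ Semi-Agnostic Testable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange and Qiao \cite{LQ25} proved that a testable learner that uses membership queries and has error $\opt+\eps$ can be replaced, at polynomial cost, by an agnostic learner that uses only random examples. They left open what happens for error $c\cdot\opt+\eps$.

We show that queries give superpolynomial speedups for every $c>1$. Assuming that iterated squaring modulo a composite is hard in the worst case, we construct a class of polynomial-size circuits on $\zo^d$ that is testably learnable with queries over the uniform distribution, with error $(1+o(1))\opt+\eps$, in time $\poly(d,1/\eps)$. From uniform random examples, no polynomial-time algorithm reaches error $d\cdot\opt+1/d$, even if it need not test the distribution.

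We then determine the largest possible speedup. Fix $c>1$ and let $\Lambda=\frac{1+\ln(1+\gamma/\eps)}{\gamma+\eps}$ for $\gamma\in[0,1]$. The queries of a time-$t$ testable learner with factor $c$ can be removed in time $(t/\eps)^{O(\Lambda)}$ if the factor may grow to $c+\gamma$. Under a quantitative form of the same assumption, this exponent is optimal up to a constant factor. It is $\Theta(1/\eps)$ when the factor must be preserved, and $\Theta(\log(1/\eps))$ when a larger constant is acceptable.
\end{abstract}

\section{Introduction}

Efficient agnostic learners usually assume that their examples come from a particular distribution, such as the uniform distribution on $\zo^d$. The user cannot check this assumption efficiently, and has no guarantee when it fails. Rubinfeld and Vasilyan \cite{RV23} introduced \emph{testable learning} to close this gap. A testable learner receives examples from an arbitrary distribution and may decline to answer by returning $\bot$, subject to two conditions:
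\begin{itemize}
\item \textbf{Soundness:} Whatever the distribution is, the learner is unlikely to return a hypothesis with error above $c\cdot\opt+\eps$. Here $\opt$ is the least error of a concept in the class.
\item \textbf{Completeness:} When the distributional assumption is true, the learner is unlikely to return $\bot$, whatever the labels are.
\end{itemize}
The case $c=1$ is called \emph{agnostic} and the case $c>1$ \emph{semi-agnostic}. The second is the guarantee achieved, for instance, by the polynomial-time testable learners for halfspaces in \cite{DKK23,GKSV23}.

\subsection{Limitations of Membership Queries in the Agnostic Setting}

A \emph{membership query} lets the learner ask for the label of a point of its choice. Feldman \cite{Fel09} showed that such queries do not help distribution-free agnostic learners, and that they do help over the uniform distribution if one-way functions exist. Testable learning lies between these two models.

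Lange and Qiao \cite{LQ25} studied \emph{testable learning with queries} (TL-Q) and found that it resembles the distribution-free model. They turn a time-$t$ TL-Q algorithm with factor $c$ into a $\poly(t)$-time learner that uses random examples and has error
\[
\opt+(1-1/c)+O(\eps).
\]
For $c=1$, this transfers hardness of agnostic learning from random examples to TL-Q. For $c>1$, the term $1-1/c$ remains even when $\opt=0$. They pose the relation between semi-agnostic TL-Q and semi-agnostic learning as an open problem.

\subsection{The Power of Membership Queries in the Semi-Agnostic Setting}

\begin{question}
Does efficient semi-agnostic TL-Q imply efficient semi-agnostic learning from random examples? If not, how large can the gap be?
\end{question}

We answer both parts. Our lower bounds are reductions from \emph{iterated squaring}, the problem of computing $x^{2^T}\bmod N$ without the factors of $N$ \cite{RSW96}. We need only worst-case hardness for circuits. Some assumption is necessary, since our concepts are small circuits and can be learned efficiently if $\mathsf{P}=\mathsf{NP}$.

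Our main result is that the implication fails even for a factor tending to $1$.

\begin{theorem}[Corollary~\ref{cor:main}, informal]
Suppose that iterated squaring has no polynomial-size circuits for any superpolynomial $T$. For every constant $k$, there is a class of polynomial-size circuits on $\zo^d$ such that, over the uniform distribution:
\begin{itemize}
\item with queries, it is testably learnable with error $(1+o(1))\opt+\eps$ in time $\poly(d,1/\eps)$;
\item with random examples, no polynomial-time algorithm achieves error $d^k\cdot\opt+1/d$.
\end{itemize}
\end{theorem}

The lower bound applies to learners that are promised the uniform distribution. If the query learner only has to reach a prescribed accuracy $\eps=d^{-k}$, a variant of the class is hard to learn even from \emph{noiseless} examples.

Our second result gives the cost of removing queries, up to a constant factor in the exponent. Define
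\[
\Lambda(\gamma,\eps)\coloneqq\frac{1+\ln(1+\gamma/\eps)}{\gamma+\eps}.
\]

\begin{theorem}[Theorem~\ref{thm:simulation} and Corollary~\ref{cor:tradeoff}, informal]
Fix $c>1$, and let $\gamma\in[0,1]$.
\begin{itemize}
\item Over distributions without heavy points, a time-$t$ TL-Q algorithm with error $c\cdot\opt+\eps$ yields a testable learner without queries that has error $(c+\gamma)\opt+O(\eps)$ and runs in time $(t/\eps)^{O(\Lambda(\gamma,\eps))}$.
\item Suppose that iterated squaring needs circuits of size $T^{\Omega(1)}$ up to subexponential $T$. Then there are classes with $\poly(d,1/\eps)$-time TL-Q algorithms of factor $c$ for which error $(c+\gamma)\opt+\eps$ takes time $d^{\Omega(\Lambda(\gamma,\eps))}$ from uniform random examples.
\end{itemize}
\end{theorem}

Thus a polynomial-time semi-agnostic TL-Q algorithm can be replaced in time $d^{\Theta(\log(1/\eps))}$ in the worst case, if we accept a larger constant factor. Keeping the same factor costs $d^{\Theta(1/\eps)}$, which is $2^{d^{\Omega(1)}}$ for a suitable inverse-polynomial $\eps$.

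\subsection{Technical Overview}

Queries are hard to use in testable learning because the unknown distribution $\cD$ may live on a sparse set. The target $f$ can then be arbitrary at every new point that the learner queries. Our learner treats $f$ as an untrusted program. It checks the program, and then uses it to compute facts about the examples that it could not compute alone.

\paragraph{A ladder of hard functions.} Let $F_j(y)=y^{2^{T_j}}\bmod N$, where $T_j\approx n^j$ and $n$ is the security parameter. Every $F_j$ is easy to compute from the factors of $N$. Without them, $F_1$ is easy, and $F_{j+1}$ can be computed with $n$ calls to $F_j$. Since $F_j$ is a homomorphism, a program that is occasionally right about it can essentially be corrected everywhere.

As a warm-up, let the concept be a product $b_1b_2\cdots b_L$, where $b_j$ is a hash of $F_j(y_j)$ that equals $1$ with a small probability $\rho$. Suppose that the learner can evaluate $F_j$, and consider two cases.
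\begin{itemize}
\item The target $f$ is not positively correlated with $b_j$. Then at least a $1-\rho$ fraction of the positive points of $f$ have $b_j=0$, and the concept errs on all of them. So the constant $0$ is optimal within a factor $1/(1-\rho)$. The learner can confirm this under $\cD$ by evaluating $b_j$ on its examples.
\item The target is positively correlated with $b_j$. List decoding then turns $f$ into a program for $F_j$, which the learner checks and corrects. The new program calls only $f$, so it gives access to $F_{j+1}$ with no growth in running time.
\end{itemize}
The learner therefore certifies the zero hypothesis or reaches the top of the ladder. A learner without queries has no such shortcut, and the natural way for it to climb costs a factor of $n$ at each level.

\paragraph{Obtaining a hypothesis.} At the top, the learner can evaluate the concept only with the help of $f$. To output a hypothesis it needs the factors of $N$. Encrypting them under $F_L$ would call for a circular security assumption. We use $M$ moduli on disjoint parts of the domain, and let each ladder unlock the previous modulus. At most one part is then neither unlocked nor certified. To pay for it, we write all the factors in a table of measure $O(1/M)$. Either $f$ reveals the table, or the concept has certifiable error on it. The hard targets for sample-based learners are those with the table erased.

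\subsubsection{A Matching Simulation}

To remove queries, we keep predictors $u_0,\ldots,u_L$ of the label. In the $i$-th simulation, $u_i$ answers the queries, and the real examples are reweighted by $u_i/u_{i+1}$. If the learner can tell these examples from ones labeled by $u_i$, we improve $u_{i+1}$. Each predictor calls only the one below it, so the running time has exponent $O(L)$. Once no improvement is found, every simulation gives a hypothesis that is competitive under its own weights. The logarithms of the weights telescope, and the best error $\eta$ satisfies
\[
\eta\le c\cdot\opt+O\big(\eta\ln(e/\eta)/L+\eps\big).
\]
Taking $L=O(\Lambda)$ absorbs the middle term.

\subsection{Related Work and Discussion}

\paragraph{Queries in testable learning.} The closest work is \cite{LQ25}. Bun, Desai, and Ferreira Pinto \cite{BDF26} use queries to make testable learners proper, without improving on the running time of sample-based learning. Klivans, Patel, Stavropoulos, and Vasilyan \cite{KPSV26} use queries to learn halfspaces efficiently in the different model of learning with distribution shift. We know of no earlier superpolynomial speedup from queries in the model of \cite{RV23}. The separations of \cite{ELSW07,Fel09} concern learners that need not be sound on other distributions. We borrow from them the device of locking each key with the next one.

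\paragraph{Outcome indistinguishability.} Dwork, Kim, Reingold, Rothblum, and Yona \cite{DKR21} showed that a distinguisher with oracle access to a predictor can check it against a hierarchy of downward and randomly self-reducible functions. Our ladder follows this idea. They place the levels on disjoint parts of the domain, so a failure at one of $L$ levels exposes an error of order $1/L$. We multiply the levels, which makes the approximation factor independent of $L$. We must also output an efficient hypothesis, which is why we need trapdoors.

\paragraph{Other ingredients.} Iterated squaring has been used for time-lock puzzles \cite{RSW96}, delay functions \cite{Pie19}, and $\mathsf{PPAD}$-hardness \cite{CHK19}. Our self-corrector adapts Shoup's corrector for the Diffie--Hellman problem \cite{Sho97}, and our hardness proof ends with the bootstrapping argument of \cite{IW01}. The simulation combines the filtering of examples in \cite{LQ25}, the hybrid argument of \cite{Vad17,KL18}, and the updates of \cite{TTV09,DKR21}. Running a learner on a large finite sample to exploit its soundness goes back to \cite{Fel09,GKK23}.

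\subsubsection{Directions for Future Work}

Our concept class is built for the separation, and it would be interesting to find a natural one. We also do not know whether one-way functions suffice over the uniform distribution. Finally, Lange and Qiao conjecture that for $c=1$, queries can be removed at polynomial cost while keeping the learner testable. We do not address that case. Our results show that the analogous statement is false for every $c>1$, under our assumption.

\section{Preliminaries}

\subsection{Distances and Errors}

The domain is $\zo^d$, and $\cU$ is the uniform distribution on it. We write $\dist_\cD(f,g)=\Pr_{x\sim\cD}[f(x)\ne g(x)]$ and $\opt=\min_{g\in\cC}\dist_\cD(f,g)$. For a distribution $P$ on labeled examples, $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. The largest mass of a point under $\cD$ is $\|\cD\|_\infty$. By \emph{averaging} we mean the following fact: if $Z\le1$ and $\E[Z]\ge2a>0$, then $\Pr[Z\ge a]\ge a$.

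\subsection{Testable Learning with Queries}

\begin{definition}[TL-Q \cite{RV23,LQ25}]
A \emph{$(c,\eps)$-TL-Q algorithm} for a class $\cC$ over a family $\cF$ of distributions receives examples $(x,f(x))$ with $x\sim\cD$, and has query access to $f$. Both $\cD$ and $f$ are arbitrary. It outputs a circuit $h$ or $\bot$, and satisfies:
\begin{itemize}
\item \emph{Soundness:} $\Pr[h\ne\bot\text{ and }\dist_\cD(h,f)>c\cdot\opt+\eps]\le1/10$.
\item \emph{Completeness:} if $\cD\in\cF$, then $\Pr[h=\bot]\le1/10$.
\end{itemize}
If it makes no queries, we call it a \emph{sample-based $(c,\eps)$-testable learner}.
\end{definition}

As in \cite{RV23}, the hypothesis need not belong to $\cC$. (The definition in \cite{LQ25} is written with $h\in\cC$, but the reduction there does not use this.)

\begin{definition}[Learning from random examples]
A \emph{$(c,\eps)$-learner} for $\cC$ receives examples $(x,f(x))$ with $x\sim\cU$, for an arbitrary $f$. With probability at least $2/3$, it outputs a circuit $h$ with $\dist_\cU(h,f)\le c\cdot\opt+\eps$.
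\end{definition}

Every sample-based $(c,\eps)$-testable learner over $\cU$ is a $(c,\eps)$-learner.

\subsection{Iterated Squaring}

A \emph{modulus} is a product $N=pq$ of two $n$-bit primes $p<q$ such that $p'=(p-1)/2$ and $q'=(q-1)/2$ are also prime. We always take $n$ sufficiently large. Let $\IS(n,T)$ be the least size of a circuit that computes $x^{2^{T'}}\bmod N$ for every modulus $N$, every $x\in\Z_N^*$, and every integer $0\le T'\le T$. Allowing bounded-error randomized circuits changes this only by a factor polynomial in the input length \cite{Adl78}.

\begin{assumption}[Hardness of iterated squaring]\label{ass:is}
We use two forms.
\begin{itemize}
\item \emph{Weak:} if $T(n)=n^{\omega(1)}$, then $\IS(n,T(n))$ is not bounded by a polynomial.
\item \emph{Strong:} for some $\alpha\in(0,1)$, we have $\IS(n,T)\ge T^\alpha$ for all large $n$ and all $T\le2^{n^\alpha}$.
\end{itemize}
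\end{assumption}

Both forms concern total work in the worst case. The conjecture of \cite{RSW96} concerns parallel time on random inputs. Moduli of the above shape are used, for example, in \cite{Pie19}.

Set $T_0=0$ and $T_{j+1}=n(T_j+1)$, so that $T_j\ge n^j$ for $j\ge1$. For $x\in\Z_N^*$, define
\[
F_j(x)=x^{2^{T_j}},\qquad G_j(x)=F_j(x)^2.
\]
Then $G_0$ is squaring, and $F_{j+1}$ is the $n$-fold composition of $G_j$.

An \emph{instance} is a pair $(N,z)$, where $N$ is a modulus, $z\in\Z_N^*$ has Jacobi symbol $-1$, and $\gcd(z^2-1,N)=1$. These conditions on $z$ are efficiently checkable, and hold for at least a third of $\Z_N^*$. Since $\Z_N^*\cong\Z_2^2\times\Z_{p'}\times\Z_{q'}$, they imply that $z$ and $-1$ generate $\Z_N^*$. Hence for $j\ge1$, knowing $F_j(z)$ lets us draw a \emph{random pair}
\[
(y,F_j(y))=(\pm z^a,\,F_j(z)^a),
\]
with a random sign and a uniform $a\in[2^{3n}]$. Here $y$ is $O(2^{-n})$-close to uniform.

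\begin{lemma}[Self-correction, following \cite{Sho97}]\label{lem:correct}
Let $(N,z)$ be an instance, $j\ge1$, and $R\le2^{n/5}$ a positive integer. Suppose that a randomized procedure $A$ outputs lists of size at most $R$, and that $\Pr[F_j(y)\in A(y)]\ge1/R$ for uniform $y\in\Z_N^*$. Given $N$, $z$, $F_j(z)$, and any $x\in\Z_N^*$, we can compute $G_j(x)$ with probability at least $0.9$, using $\poly(n,R)$ time and calls to $A$.
\end{lemma}

\begin{proof}
Write $F=F_j$. For any $x$, form a list $A^*(x)$ as follows. Draw $10R$ random pairs $(y,F(y))$, and include $v/F(y)$ for every unit $v\in A(xy)$. This list has size at most $10R^2$, and contains $F(x)$ with probability at least $0.99$.

Now draw a uniform $a\in[2^{n-2}]$ and a new random pair $(y,F(y))$, and set $x'=x^ay$. Find $v\in A^*(x)$ with $v^aF(y)\in A^*(x')$, and output $v^2$. With probability at least $0.98$, the value $v=F(x)$ qualifies.

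Up to statistical error $O(2^{-n})$, the point $x'$ and both lists are independent of $a$. Consider $v=F(x)e$ with $e^2\ne1$. The order of $e$ is at least $p'\ge2^{n-2}$, so the values $v^aF(y)=F(x')e^a$ are distinct for distinct $a$. Therefore some such $v$ qualifies with probability at most $100R^4/2^{n-2}+O(2^{-n})=o(1)$. Every other $v$ has $v^2=G_j(x)$.
\end{proof}

\subsection{Codes}

A \emph{table code} is a binary code of polynomial length, with polynomial-time encoding and polynomial-time decoding from a $1/10$ fraction of errors. We fix one whose length is a power of two, such as a Reed--Solomon code concatenated with the Hadamard code \cite{For66}. We also need a list-decodable code over a larger alphabet. It is a variant of a standard construction (see \cite{STV01}), and we derive it from the following fact.

\begin{fact}[\cite{GS99}]\label{fact:gs}
Given $m$ distinct points of $\F^2$ and $1\le D<|\F|$, we can list in time $\poly(m,|\F|)$ all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{Dm}$ of the points.
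\end{fact}

\begin{lemma}\label{lem:code}
Let $M$ be a power of two and $\tau\in(0,1)$. There are a set $W$, whose size is a power of two and at most $\poly(n,M,1/\tau)$, and an efficiently computable map $\Enc:\zo^{2n}\times W\to\{0,\ldots,M-1\}$ such that:
\begin{enumerate}
\item For every $v$, the symbol $\Enc(v,w)$ is uniform when $w$ is uniform.
\item Given the table of $\phi:W\times\{0,\ldots,M-1\}\to\zo$, we can compute in time $\poly(n,M,1/\tau)$ a list containing every $v$ with
\[
\E_w[\phi(w,\Enc(v,w))]-\E_{w,u}[\phi(w,u)]\ge\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be the smallest field of characteristic two with $|\F|>32nM/\tau^4$. Let $\pi$ read the first $\log_2M$ bits of a field element, and let $P_v$ be the polynomial with coefficient vector $v$. Put $W=\F^3$ and
\[
\Enc(v,(a,r,r'))=\pi(rP_v(a)+r').
\]
The first property holds because $r'$ is uniform.

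For $\xi\in\F$, let $e_\xi(r,r',u)=M\cdot\one[\pi(r\xi+r')=u]-1$. By pairwise independence, these functions are orthogonal under the uniform measure, and each has squared norm $M-1$. Let $A_a(\xi)$ be the inner product of $e_\xi$ with $\phi((a,\cdot,\cdot),\cdot)$. Bessel's inequality gives $\sum_\xi A_a(\xi)^2\le M$. So at most $4M|\F|/\tau^2$ points $(a,\xi)$ have $A_a(\xi)\ge\tau/2$, and we find them by enumeration.

The difference in the second property equals $\E_a[A_a(P_v(a))]$. If it is at least $\tau$, then by averaging the graph of $P_v$ contains at least $\tau|\F|/2$ of these points. This exceeds $\sqrt{2n\cdot4M|\F|/\tau^2}$, so Fact~\ref{fact:gs} applies.
\end{proof}

\section{A Class That Is Testably Learnable with Queries}

\subsection{The Concept Class}

The construction has the following parameters: $n$; a power of two $M$ with $n\le M\le2^{\sqrt n}$; an integer $1\le L\le M$; and multiples $\theta\in(0,1]$ and $\rho\in(0,1)$ of $1/M$. We set
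\[
\kappa=\theta\rho,\qquad\beta=\kappa/64,\qquad\tau=1/(20M^3),
\]
and take $\Enc$ from Lemma~\ref{lem:code}. The main separation uses $\theta=1$. Smaller values of $\theta$ are needed only for the tight tradeoff.

\begin{definition}[Valid key]
A \emph{valid key} $K$ consists of a height $\ell\in[L]$ and, for each \emph{stage} $s\in[M]$, an instance $(N_s,z_s)$ and a \emph{box}. Let $p_s$ be the smaller prime factor of $N_s$, let $p_0=0$, and write $F^s_j,G^s_j$ for the functions $F_j,G_j$ modulo $N_s$. The box of stage $s$ consists of $n$ triples $(y,w,e)$ with $y\in\Z_{N_s}^*$ and $w\in W$, of which the $i$-th satisfies
\[
e=(\text{the $i$-th bit of }p_{s-1})+\Enc(F^s_\ell(y),w)\bmod M .
\]
\end{definition}

Anyone who can evaluate $F^s_\ell$ can open the box of stage $s$ and obtain $p_{s-1}$. This makes $F^{s-1}_\ell$ easy to evaluate, so they obtain all of $p_1,\ldots,p_{s-1}$.

A point $x\in\zo^d$ consists of the following disjoint fields:
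\begin{itemize}
\item a selector, which places $x$ in the \emph{puzzle region} (of uniform measure $\beta$), the \emph{hint table} (of measure $2/M$), or the \emph{key table} (the rest, of measure at least $7/8$);
\item an address for each of the two tables;
\item a stage $s\in[M]$, indices $w_0,\ldots,w_{2L}\in W$, and strings $y_1,\ldots,y_{2L}\in\zo^{3n}$.
\end{itemize}
Thus $n\le d=O(nL)$. A \emph{point of stage $s$} is a point of the puzzle region with that stage. There we read $y_j$ as its residue modulo $N_s$, replaced by $1$ if it is not a unit. A random $3n$-bit representative of a uniform unit is $O(2^{-n})$-close to a uniform string. For a point of stage $s$, define
\[
b_0=\one[\Enc(p_s,w_0)<\theta M],\qquad
b_j=\one\big[\Enc\big(F^s_{\min(j,\ell)}(y_j),w_j\big)<\rho M\big]\quad(1\le j\le2L).
\]
At a uniform point of stage $s$ these bits are independent, with means $\theta$ and $\rho$ respectively.

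\begin{definition}[The class]
The class $\cC=\cC(n,M,L,\theta,\rho)$ has one concept $g_K$ for each valid key $K$. On the key table, $g_K$ is the addressed bit of the table encoding of $K$. On the hint table, it is the addressed bit of the table encoding of $(p_1,\ldots,p_M)$. On the puzzle region, $g_K=b_0b_1\cdots b_{2L}$.
\end{definition}

Each $g_K$ has a circuit of size $\poly(M)$, since the factors of $N_s$ let us reduce exponents modulo $|\Z_{N_s}^*|$.

\subsection{The Query Learner}

\begin{theorem}\label{thm:tlq}
Let $c=1/(1-\theta\rho)$. For every $\eps\in(0,1)$, Algorithm~\ref{alg:learner} is a $(c,\eps)$-TL-Q algorithm for $\cC(n,M,L,\theta,\rho)$ over $\cU$, and runs in time $\poly(M,1/\eps)$.
\end{theorem}

The algorithm uses a subroutine $\List_j(x)$, for $x$ in the puzzle region. It queries $f$ at the $|W|$ points obtained from $x$ by varying $w_j$, which gives a function $\psi:W\to\zo$. It then applies Lemma~\ref{lem:code} to $\phi(w,u)=\psi(w)\one[u<\rho M]$, with $\theta$ in place of $\rho$ if $j=0$. For $x$ of stage $s$ and $1\le j\le\ell$, with the other fields of $x$ held fixed, we have
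\begin{align}
\E_{w_j}[f\cdot(b_j-\rho)]\ge\tau&\ \Longrightarrow\ F^s_j(y_j)\in\List_j(x),\label{eq:listj}\\
\E_{w_0}[f\cdot(b_0-\theta)]\ge\tau&\ \Longrightarrow\ p_s\in\List_0(x).\label{eq:list0}
\end{align}

\begin{algorithm}[ht]
\caption{$\textsc{QueryLearner}(\eps)$, with $\eps'=\eps/(10c)$}\label{alg:learner}
\begin{enumerate}
\item For each address of each table, use queries to estimate the conditional mean of $f$ under $\cU$ to within $\eps'$. Define $h$ there by rounding the estimate. Decode the key table of $h$ to a key $\widehat K$, which is used in all later steps. Decode the hint table of $h$, and try its entries as factors of the moduli.
\item For each stage $s$, compute $\List_0(x)$ at $M^2$ uniform points of stage $s$. Try all entries as factors of $N_s$.
\item For each stage $s$, let $S_0$ be the squaring program. For $j=1,\ldots,\ell-1$:
\begin{enumerate}
\item Evaluating $F^s_j$ by $n$ applications of $S_{j-1}$, estimate $\pi_j=\Pr[F^s_j(y_j)\in\List_j(x)]$ to within $1/(8M)$, where $x$ is a uniform point of stage $s$.
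\item If the estimate is below $3/(8M)$, declare the stage \emph{stuck at level} $j_s=j$ and go to the next stage.
\item Otherwise compute $F^s_j(z_s)$. Let $S_j$ be the program for $G^s_j$ that Lemma~\ref{lem:correct} builds from this value and $\List_j$.
\end{enumerate}
A stage that never gets stuck is \emph{open}. For such a stage, evaluate $F^s_\ell$ using $S_{\ell-1}$, and recover $p_1,\ldots,p_{s-1}$ from the boxes.
\item Call a stage \emph{solved} if its modulus has been factored. Set $h=g_{\widehat K}$ on solved stages and $h=0$ on the others.
\item Let $\sigma(x)$ record the region, the addresses, $s$, $w_0$, $f(x)$, $h(x)$, and, on a stuck stage, the bit $b_{j_s}$ computed using $S_{j_s-1}$. Estimate the laws of $\sigma(x)$ under $\cD$ and under $\cU$, each to within total variation distance $\eps'/4$. Return $h$ if the estimates are within $\eps'/2$ of each other, and $\bot$ otherwise.
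\end{enumerate}
\end{algorithm}

In Step 3(c), the procedure $A(y)$ runs $\List_j$ at a random point of stage $s$ whose field $y_j$ is a random representative of $y$. Each call to a program $S_j$ is amplified by majority vote, so that all calls in the execution are correct with high probability. The key $\widehat K$ might be invalid. For that case, all subroutines have polynomial time limits and return default values on failure.

\subsubsection{Properties of the Hypothesis}

Steps 1--4 use only queries, so they do not depend on $\cD$. Write $\E_s$ for the expectation over a uniform point of stage $s$.

\begin{claim}\label{clm:stages}
Steps 1--4 take time $\poly(M,1/\eps)$. With probability at least $0.99$, the estimates of Step 1 are accurate and, if $\widehat K$ is valid, the following hold.
\begin{enumerate}
\item Every program $S_j$ that is built computes $G^s_j$ on every input, with bounded error.
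\item At most one unsolved stage is open.
\item Every unsolved stuck stage has $\E_s[f\cdot(1-b_0b_{j_s})]\ge(1-\kappa)\E_s[f]-2/M$.
\end{enumerate}
\end{claim}

\begin{proof}
The program $S_j$ calls $f$ but does not call $S_{j-1}$. So all these programs run in the same time $\poly(M)$. Since $c\le M$, Hoeffding's inequality makes all estimates accurate with high probability in time $\poly(M,1/\eps)$.

The first item follows by induction on $j$. If $S_{j-1}$ is correct and the stage is not stuck at $j$, then $\pi_j\ge1/(4M)$, and Lemma~\ref{lem:correct} applies with $R=\poly(M)$. The second item holds because an open stage solves all earlier stages.

For the third, let $j=j_s$, so that $\pi_j<1/(2M)$. By averaging and \eqref{eq:listj},
\[
\E_s[f\cdot(b_j-\rho)]<1/M.
\]
Next suppose that $\E_s[fb_j(b_0-\theta)]\ge1/M$. The bit $b_j$ does not depend on $w_0$. By averaging and \eqref{eq:list0}, each trial in Step 2 then finds $p_s$ with probability at least $1/(2M)$. A union bound over all $s$ and $j$ shows that, except with probability $M^2e^{-M/2}$, every such stage is solved. Hence an unsolved stuck stage satisfies
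\[
\E_s[fb_0b_j]\le\theta\E_s[fb_j]+1/M\le\theta\rho\E_s[f]+2/M.\qedhere
\]
\end{proof}

The next lemma bounds the error of every concept from below in terms of $\sigma$ alone. This is what will let us pass from $\cU$ to $\cD$.

\begin{lemma}\label{lem:certificate}
In the event of Claim~\ref{clm:stages}, for every $g_K\in\cC$ there is a $\zo$-valued function $\lambda$, determined by $\sigma(x)$, such that $\lambda(x)\le\one[g_K(x)\ne f(x)]$ for all $x$ and
\[
(1-\kappa)\,\dist_\cU(h,f)\le\E_{\cU}[\lambda]+2\eps'.
\]
\end{lemma}

\begin{proof}
On the tables, let $\lambda=\one[g_K\ne f]$. If $K=\widehat K$, let $\lambda=\one[h\ne f]$ on solved stages, and $\lambda=f\cdot(1-b_0b_{j_s})$ on unsolved stuck stages. Let $\lambda=0$ everywhere else. For fixed $K$, the bit $b_0$ is determined by $s$ and $w_0$, so $\lambda$ is determined by $\sigma$. The pointwise bound holds because $h=g_K$ on solved stages and $g_K\le b_0b_{j_s}$ on stuck ones.

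Let $e$ be the uniform measure of the table points where $g_K\ne f$. The corresponding quantity for $h$ is at most $e+2\eps'$. So the tables contribute at most $(1-\kappa)e+2\eps'$ to the left side and exactly $e$ to $\E_\cU[\lambda]$. As $\kappa e=64\beta e$, it suffices to show that
\[
Y\coloneqq\frac1M\sum_{s=1}^M\E_s\big[(1-\kappa)\one[h\ne f]-\lambda\big]\le64e.
\]
At an address where $g_K\ne h$, the conditional error of $g_K$ is at least $1/2-\eps'\ge2/5$. Hence, if a table of $h$ does not decode to the message stored by $g_K$, the conditional error of $g_K$ on that table is at least $1/25$. There are three cases.
\begin{itemize}
\item \textbf{$K\ne\widehat K$.} Then $e\ge\frac78\cdot\frac1{25}>\frac1{64}$, while $Y\le1$.
\item \textbf{$K=\widehat K$ and every stage is solved.} Then $Y\le0$.
\item \textbf{$K=\widehat K$ and some stage is unsolved.} Then the hint table did not decode correctly, so $64e\ge128/(25M)>3/M$. In the sum defining $Y$, a solved stage contributes at most $0$. By Claim~\ref{clm:stages}, an unsolved stuck stage contributes at most $2/M$. There is at most one other stage, and it contributes at most $1$. So $Y\le3/M$.\qedhere
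\end{itemize}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:tlq}}

\begin{proof}
The statistic $\sigma$ takes $\poly(M)$ values. So $\poly(M,1/\eps)$ examples and queries make both estimates of Step 5 accurate with probability at least $0.99$.

\emph{Completeness.} After Step 4, the procedure that evaluates $\sigma$ is a fixed randomized map, whether or not $\widehat K$ is valid. It is applied independently to each point. If $\cD=\cU$, the two estimates are therefore estimates of the same law, and the algorithm returns $h$ with probability at least $0.99$.

\emph{Soundness.} With probability at least $0.97$, the event of Claim~\ref{clm:stages} holds, both estimates are accurate, and all evaluations of $\sigma$ are correct. (If $\widehat K$ is invalid, we drop the bit $b_{j_s}$ from $\sigma$, since no $\lambda$ uses it.) If the algorithm then returns $h$, the laws of $\sigma$ under $\cD$ and $\cU$ are $\eps'$-close. Both $\one[h\ne f]$ and $\lambda$ are determined by $\sigma$. So for every $g_K\in\cC$, Lemma~\ref{lem:certificate} gives
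\[
\dist_\cD(h,f)\le c\big(\E_\cU[\lambda]+2\eps'\big)+\eps'\le c\E_\cD[\lambda]+4c\eps'\le c\cdot\dist_\cD(g_K,f)+\eps.\qedhere
\]
\end{proof}

\section{Lower Bounds for Learning from Random Examples}

\subsection{Learning Implies Fast Iterated Squaring}

For a valid key $K$, let $f_K$ equal $g_K$ on the key table, $0$ on the hint table, and $b_1\cdots b_{2L}$ on the puzzle region. Its positive points in the puzzle region have measure $\Gamma\coloneqq\beta\rho^{2L}$, and
\begin{equation}\label{eq:opt}
\dist_\cU(f_K,g_K)\le(1-\theta)\Gamma+2/M.
\end{equation}
We show that it is hard to do noticeably better than predicting $0$ on the whole puzzle region.

\begin{theorem}\label{thm:hard}
Let $\rho^L\le1/2$. Suppose that a time-$t$ algorithm, given uniform examples labeled by any $f_K$, outputs with probability at least $2/3$ a circuit $h$ with $\dist_\cU(h,f_K)\le\Gamma-1/M$. Then $\IS(n,n^L)\le\poly(M,t)$.
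\end{theorem}

By \eqref{eq:opt}, the theorem applies to every $(c',\eps)$-learner for $\cC$ such that
\begin{equation}\label{eq:condition}
\big(1-c'(1-\theta)\big)\,\Gamma\ \ge\ \eps+(2c'+1)/M.
\end{equation}

We may assume that $t\le2^{n/2}$, since otherwise trial division proves the theorem. The $O(2^{-n})$ errors from drawing random pairs and representatives then sum to $2^{-\Omega(n)}$ in the experiments below. For an instance $I=(N,z)$, write $\mathsf{aux}_\ell(I)=(N,z,F_1(z),\ldots,F_\ell(z))$.

\begin{lemma}\label{lem:hybrid}
Under the hypotheses of Theorem~\ref{thm:hard}, let $\ell\in[L]$ and let $\cI$ be any nonempty set of instances. There is a randomized Boolean circuit $B$ of size $\poly(M,t)$ with
\[
\E\big[B(\mathsf{aux}_\ell(I),y,w,\Enc(F_\ell(y),w))\big]-\E\big[B(\mathsf{aux}_\ell(I),y,w,u)\big]\ge4\tau,
\]
where $I=(N,z)\in\cI$, $y\in\Z_N^*$, $w\in W$, and $u\in\{0,\ldots,M-1\}$ are uniform.
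\end{lemma}

\begin{proof}
Define the \emph{score} of $h$ as the mean of $h\cdot(2f_K-1)$ on the puzzle region. The puzzle region contributes $\Gamma-\beta\cdot\mathrm{score}(h)$ to $\dist_\cU(h,f_K)$. So a successful hypothesis has score at least $64/M$. Modify the learner to estimate the score to within $16/M$, with failure probability $1/M$, and to output $0$ if the estimate is below $32/M$. The modified learner runs in time $\poly(M,t)$. For every valid $K$, its expected score is at least
\[
\Big(\frac23-\frac1M\Big)\frac{64}M-\frac1M\ge\frac1M.
\]

\paragraph{The experiment.} Form a key $K$ of height $\ell$, using independent uniform instances from $\cI$ and independent uniform pairs $(y,w)$ in the boxes. Run the modified learner on $f_K$ to get $h$. Draw one uniform \emph{challenge} point of each stage. Choose one challenge $x$ uniformly, and output $h(x)\cdot(2b_1\cdots b_{2L}-1)$. The expected output is at least $1/M$.

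\paragraph{The hybrids.} Each stage $s$ has $n+L$ \emph{secret symbols} of the form $\Enc(F^s_\ell(y),w)$. They are the $n$ masks in its box and the symbols that define $b_{L+1},\ldots,b_{2L}$ at its challenge. List all $J\le2M^2$ secret symbols in decreasing order of stage. In hybrid $i$, replace the first $i$ of them by independent uniform symbols. The key table then stores the modified key, and training labels in the puzzle region are unchanged. The learner is stopped if it exceeds its time bound.

In hybrid $J$, the product $b_{L+1}\cdots b_{2L}$ at the challenge is independent of $h$, $x$, and $b_1,\ldots,b_L$. Its mean is $\rho^L\le1/2$, so the expected output is at most $0$. Hence for some $i$, the expected output drops by at least $1/(2M^3)$ from hybrid $i-1$ to hybrid $i$. Let $s$ be the stage of the $i$-th symbol. Fix the instances of all other stages so that the drop is preserved, and hardwire them together with their factors.

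\paragraph{Simulation without $p_s$.} The target $f_K$ involves neither the hints nor $b_0$. The only box that depends on $p_s$ is that of stage $s+1$, if it exists. In both hybrids its masks are uniform, so its entries can be drawn without $p_s$. Apart from the $i$-th symbol, every remaining use of stage $s$ requires a value $F^s_j(y)$ with $j\le\ell$ at a fresh uniform $y$. We draw these as random pairs from $\mathsf{aux}_\ell(I)$, where $I$ is the instance of stage $s$.

The circuit $B$ runs this simulation, using its input $(y,w,u)$ for the $i$-th symbol. On output $o\in[-1,1]$, it accepts with probability $(1+o)/2$. Its advantage is at least $1/(4M^3)-2^{-\Omega(n)}\ge4\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $\ell\in[L]$. We first build a circuit that computes $G_\ell$ from $\mathsf{aux}_\ell(I)$ for \emph{every} instance $I$.

Say that $B$ \emph{covers} $I$ if its advantage conditioned on $I$ is at least $2\tau$. By averaging, the circuit of Lemma~\ref{lem:hybrid} covers at least a $2\tau$ fraction of $\cI$. Apply the lemma repeatedly to the set of uncovered instances. There are at most $2^{4n}$ instances, so $O(n/\tau)$ circuits cover them all.

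Given $\mathsf{aux}_\ell(I)$ and $y$, choose coins for each of these circuits $B$, and apply Lemma~\ref{lem:code} to $\phi(w,u)=B(\mathsf{aux}_\ell(I),y,w,u)$. Let $A(y)$ be the union of the lists, which has size $\poly(M)$. Averaging for a circuit that covers $I$ shows that $F_\ell(y)\in A(y)$ with probability at least $\tau$ over $y$ and the coins. Now apply Lemma~\ref{lem:correct}, amplify, and fix the randomness. We obtain a circuit $C_\ell$ of size $\poly(M,t)$ with
\[
C_\ell(\mathsf{aux}_\ell(I),x)=G_\ell(x)\qquad\text{for all }I\text{ and }x.
\]

It remains to compute the auxiliary inputs. Given $N$, find $z$ by random sampling, and compute $F_1(z)$ by $n$ squarings. Given $\mathsf{aux}_\ell(I)$, apply $C_\ell$ to $z$ a total of $n$ times to get $F_{\ell+1}(z)$. After at most $nL$ such applications, we can evaluate all of $G_0,\ldots,G_L$.

Finally, the greedy algorithm writes any $T'\le n^L$ as $\sum_{j=0}^La_j(T_j+1)$ with $0\le a_j\le n$. Applying each $G_j$ exactly $a_j$ times to $x$ gives $x^{2^{T'}}$. The whole circuit has size $\poly(M,t)$.
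\end{proof}

\subsection{Setting the Parameters}

\begin{corollary}\label{cor:main}
Assume the weak form of Assumption~\ref{ass:is}. For every constant $k\ge1$, there are sequences of classes $\cC$ and $\cC^\circ$ of polynomial-size circuits on $\zo^d$ such that:
\begin{enumerate}
\item For every $\eps$, the class $\cC$ has a $(1+o(1),\eps)$-TL-Q algorithm over $\cU$ that runs in time $\poly(d,1/\eps)$. It has no polynomial-time $(d^k,1/d)$-learner.
\item The class $\cC^\circ$ has a polynomial-time $(1+o(1),d^{-k})$-TL-Q algorithm over $\cU$. No polynomial-time algorithm learns it to error $1/d$ from noiseless uniform examples.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\theta=1$, $L=\lfloor(\log_2n)^{1/3}\rfloor$, and $\rho=2^{-L}$. Let $M$ be the least power of two that is at least $n^{2k+1}$. Then $n\le d\le n^2$, and Theorem~\ref{thm:tlq} gives the factor $c=1/(1-2^{-L})=1+o(1)$.

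We have $\Gamma=n^{-o(1)}$, while $1/d+(2d^k+1)/M=O(1/n)$. So \eqref{eq:condition} holds for $c'=d^k$ and $\eps=1/d$. A polynomial-time learner would thus give $\IS(n,n^L)\le\poly(n)$. Since $L\to\infty$, this proves the first item.

For the second, let $\cC^\circ=\{f_K:K\text{ valid}\}$. The lower bound follows from Theorem~\ref{thm:hard}, as $1/d\le\Gamma-1/M$. For the upper bound, run Algorithm~\ref{alg:learner} with $\eps=d^{-k}/2$. Since $\theta=1$, the functions $f_K$ and $g_K$ differ only on the hint table. In the soundness analysis, an accepted $\cD$ gives this table mass at most $2/M+\eps'$, because $\sigma$ records the region. The additive error with respect to $\cC^\circ$ is therefore at most $\eps+c(2/M+\eps')\le d^{-k}$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Fix $c>1$. Let $\gamma\in[0,1]$, let $\eps$ be sufficiently small, and let $n\ge1/\eps$. There is a class of $\poly(n)$-size circuits on $\zo^d$, with $n\le d\le\poly(n)$, such that:
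\begin{enumerate}
\item For every $\eps_1$, it has a $(c,\eps_1)$-TL-Q algorithm over $\cU$ that runs in time $\poly(n,1/\eps_1)$.
\item If it has a time-$t$ $(c+\gamma,\eps)$-learner, then $\IS(n,n^{\Omega(\Lambda(\gamma,\eps))})\le\poly(n,t)$.
\end{enumerate}
Under the strong form of Assumption~\ref{ass:is}, it follows that $t\ge d^{\Omega(\Lambda(\gamma,\eps))}$ whenever $n\ge\eps^{-2/\alpha}$. The bound for $\gamma=1$, namely $d^{\Omega(\log(1/\eps))}$, holds for learners with any constant factor. The implicit constants depend only on $c$ and $\alpha$.
\end{corollary}

\begin{proof}
Let $\kappa_0=1-1/c$ and $\Delta=\gamma+\eps$. Let $M$ be the least power of two that is at least $n^2$, and let $D\ge1$ be a large constant depending on $c$. Set
\[
\rho_0=\max(1-D\Delta,\kappa_0),\qquad\theta_0=\kappa_0/\rho_0.
\]
Round these down to multiples $\rho,\theta$ of $1/M$. Then $\kappa_0/2\le\kappa\le\kappa_0$, and the first item follows from Theorem~\ref{thm:tlq} for any $L\le M$.

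Define $V=1-(c+\gamma)(1-\theta)$ and $R=\kappa V/(128\eps)$. If $\rho_0=\kappa_0$, then $\theta=1$ and $V=1$. Otherwise $\theta\ge\kappa_0+\kappa_0D\Delta-1/M$, and
\[
V\ge\kappa_0D\Delta-\gamma-1/M\ge(\kappa_0D-1)\Delta.
\]
In both cases, taking $D$ large and $\eps$ small gives $R\ge16\kappa_0^{-2}\sqrt{\Delta/\eps}$.

Let $L$ be the largest integer with $\rho^{2L}\ge1/R$. Then $V\Gamma\ge2\eps$, which implies \eqref{eq:condition} because $1/M\le\eps^2$. By maximality, $\rho^L<R^{-1/2}/\rho\le1/2$, and in particular $L\ge1$. Also $L\le\ln(1/\eps)/\eps\le M$, since $R\le1/\eps$ and $1-\rho\ge\eps$. Finally, $\ln(1/\rho)\le(1-\rho)/\rho=O(\Delta)$, so
\[
2L\ge L+1>\frac{\ln R}{2\ln(1/\rho)}=\Omega\Big(\frac{1+\ln(\Delta/\eps)}{\Delta}\Big)=\Omega(\Lambda).
\]
Theorem~\ref{thm:hard} now gives the second item.

We have $\Omega(\log(1/\eps))\le\Lambda\le1/\eps$. If $n\ge\eps^{-2/\alpha}$, then $n^\Lambda\le2^{n^\alpha}$, and the strong assumption gives $\poly(n,t)\ge n^{\Omega(\Lambda)}$. For small $\eps$, this means $t\ge d^{\Omega(\Lambda)}$. When $\gamma=1$ we have $\theta=1$, so \eqref{eq:condition} holds for any constant $c'$ once $n$ is large.
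\end{proof}

With $\gamma=0$ and $\eps=1/n$, the second item covers all $T\le2^n$. So the separation at equal factors needs only that iterated squaring, with $T$ written in binary, is not in $\mathsf{P}/\poly$.

\section{Removing Queries at the Optimal Cost}

This section is independent of the construction above. Like the reduction of \cite{LQ25}, it requires the distributions in $\cF$ to have no heavy points. The resulting learner is sound for all distributions.

\begin{theorem}\label{thm:simulation}
There is an absolute constant $C$ such that the following holds. Fix $c\ge1$, and let $\eps\le1/100$ and $\gamma\in[0,1]$. Suppose that $\cC$ has a $(c,\eps)$-TL-Q algorithm $\cA$ over $\cF$ that runs in time $t\ge d$, and that $\|\cD\|_\infty\le(\eps/t)^C$ for all $\cD\in\cF$. Then $\cC$ has a sample-based $(c+\gamma,O(\eps))$-testable learner over $\cF$. It uses $\poly(t/\eps)$ examples and runs in time $(t/\eps)^{O(\Lambda(\gamma,\eps))}$. The implicit constants depend only on $c$.
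\end{theorem}

\subsection{Answering Queries with a Predictor}

A \emph{predictor} is a circuit $u:\zo^d\to[\eps,1-\eps]$. Write $u(1|x)=u(x)$ and $u(0|x)=1-u(x)$. Let $Q_u$ be the law of $(x,y)$, where $x\sim\cD$ and $y\sim u(\cdot|x)$.

We may assume that $\cA$ reads exactly $t$ examples. For a sequence $S$ of $t$ labeled examples, $\Run(S,u)$ runs $\cA$ on $S$ for at most $t$ steps. A query to a point of $S$ is answered with its first label in $S$. A query to any other $x$ is answered with a draw from $u(\cdot|x)$, which is reused if the query is repeated. For a labeled distribution $R$, let $\acc(R,u)$ be the probability that $\Run(S,u)\ne\bot$ when $S\sim R^t$. Set $m=\lceil100t^2/\eps^2\rceil$ and $\mu=1/(100m^2)$.

\begin{lemma}\label{lem:run}
The following hold for every predictor $u$.
\begin{enumerate}
\item If $\cD\in\cF$ and $\|\cD\|_\infty\le\mu$, then $\acc(Q_u,u)\ge0.89$.
\item Let $g\in\cC$, and let $R$ be a labeled distribution under which each $x$ has mass at most $\mu$. For $S\sim R^t$, the probability that $\Run(S,u)$ returns a hypothesis $h$ with $\err_R(h)>c\cdot\err_R(g)+4c\eps$ is at most $0.15$.
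\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde f$ be a random function with independent values $\tilde f(x)\sim u(\cdot|x)$. Unless a point of $S$ repeats, the run in the first item can be coupled with a run of $\cA$ on $(\cD,\tilde f)$. Completeness gives $\acc(Q_u,u)\ge0.9-t^2\mu$.

For the second item, draw a pool of $m$ examples from $R$. Let $S$ consist of the examples at $t$ distinct random positions, and let $\Run(S,u)$ use $\tilde f$ outside $S$. This run is independent of the other $m-t$ examples. Let $\cD'$ be uniform on the pool, and let $f'$ be $\tilde f$ overwritten with the labels of the pool. Each of the following events fails with probability at most $0.01$:
\begin{itemize}
\item The points of the pool are distinct. (The failure probability is at most $m^2\mu$.)
\item The positions of $S$ agree with $t$ independent uniform positions, under an optimal coupling. (At most $t^2/m$.)
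\item $\Run(S,u)$ queries none of the other $m-t$ points. (At most $tm\mu$.)
\item We have $\dist_{\cD'}(g,f')\le\err_R(g)+\eps$, and any output $h$ has $\err_R(h)\le\dist_{\cD'}(h,f')+2\eps$, provided the points are distinct. (This is Hoeffding's inequality, with $t/m\le\eps$.)
\end{itemize}
Under the first three events, the run coincides with a run of $\cA$ on $(\cD',f')$. The latter violates soundness with probability at most $0.1$. Otherwise, the fourth event gives $\err_R(h)\le c\cdot\err_R(g)+(c+3)\eps$.
\end{proof}

\subsection{The Sample-Based Learner}

Let $P$ be the law of $(x,y)$, where $x\sim\cD$ and $y$ is $f(x)$ flipped with probability $\eps$. Then $|\err_P(h)-\dist_\cD(h,f)|\le\eps$ for all $h$. Also $r(x)\coloneqq\Pr[y=1\mid x]$ lies in $[\eps,1-\eps]$. Set
\[
L=\lceil2c^2\Lambda(\gamma,\eps)\rceil=O(1/\eps),\qquad\delta=\eps/(100t),
\]
and let $k$ be a sufficiently large polynomial in $t/\eps$. Given predictors $u_0,\ldots,u_L$, define for $0\le i<L$ the weights
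\[
\omega_i(x,y)=\frac{u_i(y|x)}{u_{i+1}(y|x)}\in[\eps,1/\eps].
\]
Let $P_i$ be the distribution proportional to $\omega_iP$. We sample from it by keeping an example from $P$ with probability $\eps\omega_i\ge\eps^2$. The weights are chosen so that, for every function $\phi$,
\begin{equation}\label{eq:weights}
\E_{Q_{u_{i+1}}}[\omega_i\phi]=\E_{Q_{u_i}}[\phi].
\end{equation}

A \emph{random hybrid test at level $i$} is drawn as follows. Choose a uniform $j\in[t]$. Fill the positions of $S$ before $j$ from $P_i$ and those after $j$ from $Q_{u_i}$. Fix all coins of $\Run$, including one uniform threshold for each query. The test $\phi(x,y)$ equals $1$ if $\Run(S,u_i)\ne\bot$ when position $j$ holds $(x,y)$, and $0$ otherwise. Telescoping over $j$ gives
\begin{equation}\label{eq:hybrid}
\E_\phi\Big[\E_{Q_{u_i}}[\phi]-\E_{P_i}[\phi]\Big]=\frac{\acc(Q_{u_i},u_i)-\acc(P_i,u_i)}{t}.
\end{equation}

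\begin{algorithm}[ht]
\caption{$\textsc{RemoveQueries}(\cA,\gamma,\eps)$}\label{alg:remove}
Draw $\lceil10/(\eps^2\mu)\rceil$ points from $\cD$, and return $\bot$ if two are equal. Set $u_0=\cdots=u_L=1/2$. Repeat the following round, with fresh examples each time.
\begin{enumerate}
\item For each $i<L$, estimate $\acc(Q_{u_i},u_i)$ to within $0.04$. Return $\bot$ if an estimate is below $0.8$.
\item For each $i<L$, execute $\Run(S,u_i)$ on $k$ independent samples $S\sim P_i^t$, and draw a set $\Phi_i$ of $k$ random hybrid tests at level $i$. Let $\cH$ be the set of all hypotheses returned, and let $\Psi=\{\one[h(x)\ne y]:h\in\cH\}$.
\item Assign \emph{checks}. Every predictor gets the checks in $\Psi$. In addition, $u_0$ gets $\ln(1/u_0(y|x))$, and $u_{i+1}$ gets $\omega_i\phi$ for all $\phi\in\{1\}\cup\Phi_i\cup\Psi$.
\item For each predictor $u$ and each of its checks $\psi$, estimate the \emph{gap} $\E_P[\psi]-\E_{Q_u}[\psi]$ to within $\delta$. If every estimate has absolute value at most $2\delta$, estimate $\err_P(h)$ to within $\eps$ for each $h\in\cH$ and return the best one (or $\bot$ if $\cH$ is empty).
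\item Otherwise choose one pair $(u,\psi)$ whose estimate is larger than $2\delta$ in absolute value. Replace $u(x)$ by $u(x)\pm\eps^2\delta\,(\psi(x,1)-\psi(x,0))$, using the sign of the estimate, and clip to $[\eps,1-\eps]$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:remove} does arithmetic with $O(\log(t/\eps))$ bits of precision. It returns $\bot$ if it exceeds the bounds in the next claim.

\begin{claim}\label{clm:time}
With probability at least $0.99$, all estimates are accurate, and the algorithm stops after $\poly(t/\eps)$ rounds, $\poly(t/\eps)$ examples, and $(t/\eps)^{O(L)}$ time.
\end{claim}

\begin{proof}
All checks take values in $[0,1/\eps]$. For an update, let $\xi(x)=\pm(\psi(x,1)-\psi(x,0))$, with the chosen sign. If the estimate is accurate, then $\E_\cD[(r-u)\xi]\ge\delta$. So the update decreases $\E_\cD[(r-u)^2]$ by at least
\[
2\eps^2\delta\cdot\delta-(\eps^2\delta)^2/\eps^2=\eps^2\delta^2.
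\]
Clipping does not increase this potential, and rounding loses at most half of the decrease. Hence each predictor is updated at most $2/(\eps\delta)^2$ times. This bounds the number of rounds. Hoeffding's inequality and a union bound give the claims about estimates and examples.

An update of $u_0$ adds $\poly(t/\eps)$ gates. An update of $u_{i+1}$ reuses the wires that carry its old value. It adds $\poly(t/\eps)$ gates and $O(t)$ copies of the current circuit for $u_i$. By induction on $i$, the circuit for $u_i$ always has size $(t/\eps)^{O(i+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:simulation}}

\begin{proof}
If $\|\cD\|_\infty>\eps^2\mu$, the initial test rejects with probability at least $0.99$. For $C$ large enough, every $\cD\in\cF$ passes it with probability at least $0.99$. So assume that $\|\cD\|_\infty\le\eps^2\mu$. Then every point has mass at most $\mu$ under each $P_i$.

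Fix an optimal concept $g$. We condition on the event of Claim~\ref{clm:time}, and on the following two events for every round and level.
\begin{itemize}
\item If Step 1 passes and $\acc(P_i,u_i)<1/2$, then some $\phi\in\Phi_i$ has $\E_{Q_{u_i}}[\phi]-\E_{P_i}[\phi]\ge1/(8t)$. By \eqref{eq:hybrid} and averaging, each draw has this property with probability at least $1/(8t)$.
\item If $\acc(P_i,u_i)\ge1/2$, then some $h_i\in\cH$ has $\err_{P_i}(h_i)\le c\cdot\err_{P_i}(g)+4c\eps$. By Lemma~\ref{lem:run}, each run gives such a hypothesis with probability at least $0.35$.
\end{itemize}
For large $k$, all these events hold with probability at least $0.98$.

\paragraph{The last round.} Suppose that the algorithm stops in Step 4. Then all gaps are at most $3\delta$ in absolute value. By \eqref{eq:weights} with $\phi=1$, we have $|\E_P[\omega_i]-1|\le3\delta$. Consequently $|\E_{P_i}[\phi]-\E_P[\omega_i\phi]|\le3\delta$ for every Boolean $\phi$. Using \eqref{eq:weights} again,
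\[
\big|\E_{P_i}[\phi]-\E_{Q_{u_i}}[\phi]\big|\le6\delta<\frac1{8t}\qquad\text{for all }\phi\in\Phi_i\cup\Psi.
\]
So $\acc(P_i,u_i)\ge1/2$ at every level, and every $h_i$ exists. Since $u_i$ also passes the checks in $\Psi$, we have $\err_P(h_i)\le\err_{P_i}(h_i)+9\delta$. Writing $\eta=\min_{h\in\cH}\err_P(h)$, we obtain
\begin{equation}\label{eq:level}
\eta\le c\E_P\big[\omega_i\one[g(x)\ne y]\big]+O(\eps)\qquad\text{for all }i<L.
\end{equation}

\paragraph{Proof of completeness.} If $\cD\in\cF$, Step 1 never rejects, by Lemma~\ref{lem:run}. After passing the initial test, the algorithm therefore stops in Step 4. We have just seen that $\cH$ is then nonempty.

\paragraph{Proof of soundness.} The inequality $\omega_i\ge1+\ln\omega_i$ gives
\[
\E_P\big[\omega_i\one[g(x)\ne y]\big]=\E_P[\omega_i]-\E_P\big[\omega_i\one[g(x)=y]\big]\le\err_P(g)+3\delta-\E_P\big[\one[g(x)=y]\ln\omega_i\big].
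\]
Moreover, $-\sum_{i<L}\ln\omega_i=\ln\frac{u_L(y|x)}{u_0(y|x)}\le\ln\frac1{u_0(y|x)}$, and the last expression is nonnegative. Taking the mean of \eqref{eq:level} over $i$ yields
\begin{equation}\label{eq:telescope}
\eta\le c\cdot\err_P(g)+\frac cL\E_P\Big[\ln\frac1{u_0(y|x)}\Big]+O(\eps).
\end{equation}

By the logarithmic check on $u_0$, the expectation in \eqref{eq:telescope} is within $O(\delta)$ of the conditional entropy of $y$ given $x$ under $Q_{u_0}$. Let $h^*\in\cH$ attain $\eta$, and let $\eta'=\err_{Q_{u_0}}(h^*)\le\eta+3\delta$. The conditional entropy is at most the entropy of the bit $y\oplus h^*(x)$, which has mean $\eta'$. With $\Delta=\gamma+\eps$, it is therefore at most
\[
\eta'\ln\frac e{\eta'}\le\eta'\ln\frac\Delta\eps+\frac\eps\Delta\le\Lambda\cdot(\Delta\eta'+\eps).
\]
The first inequality is $1+\ln a\le a$ at $a=\eps/(\Delta\eta')$. Since $L\ge2c^2\Lambda$, inequality \eqref{eq:telescope} becomes
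\[
\eta\le c\cdot\err_P(g)+\frac{\gamma}{2c}\,\eta+O(\eps).
\]
Finally, $c/(1-\gamma/(2c))\le c+\gamma$ and $\err_P(g)\le\opt+\eps$. So $\eta\le(c+\gamma)\opt+O(\eps)$. The returned hypothesis has $\dist_\cD(h,f)\le\eta+3\eps$, as required.
\end{proof}

\begin{thebibliography}{GKSV23}

\bibitem[Adl78]{Adl78} L. Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.

\bibitem[BDF26]{BDF26} M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

\bibitem[CHK+19]{CHK19} A. R. Choudhuri, P. Hub\'a\v{c}ek, C. Kamath, K. Pietrzak, A. Rosen, and G. N. Rothblum. PPAD-hardness via iterated squaring modulo a composite. Cryptology ePrint Archive, Paper 2019/667, 2019.

\bibitem[DKK+23]{DKK23} I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu, and N. Zarifis. Efficient testable learning of halfspaces with adversarial label noise. In \emph{NeurIPS}, 2023.

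\bibitem[DKR+21]{DKR21} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[ELSW07]{ELSW07} A. Elbaz, H. K. Lee, R. A. Servedio, and A. Wan. Separating models of learning from correlated and uncorrelated data. \emph{JMLR}, 8, 2007.

\bibitem[Fel09]{Fel09} V. Feldman. On the power of membership queries in agnostic learning. \emph{JMLR}, 10:163--182, 2009.

\bibitem[For66]{For66} G. D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem[GKK23]{GKK23} A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.

\bibitem[GKSV23]{GKSV23} A. Gollakota, A. R. Klivans, K. Stavropoulos, and A. Vasilyan. Tester-learners for halfspaces: Universal algorithms. In \emph{NeurIPS}, 2023.

\bibitem[GS99]{GS99} V. Guruswami and M. Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45(6), 1999.

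\bibitem[IW01]{IW01} R. Impagliazzo and A. Wigderson. Randomness vs time: Derandomization under a uniform assumption. \emph{JCSS}, 63(4), 2001.

\bibitem[KL18]{KL18} P. K. Kothari and R. Livni. Improper learning by refuting. In \emph{ITCS}, 2018.

\bibitem[KPSV26]{KPSV26} A. R. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

\bibitem[LQ25]{LQ25} J. Lange and M. Qiao. Limitations of membership queries in testable learning. arXiv preprint, December 2025.

\bibitem[Pie19]{Pie19} K. Pietrzak. Simple verifiable delay functions. In \emph{ITCS}, 2019.

\bibitem[RSW96]{RSW96} R. L. Rivest, A. Shamir, and D. A. Wagner. Time-lock puzzles and timed-release crypto. Technical Report MIT/LCS/TR-684, 1996.

\bibitem[RV23]{RV23} R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.

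\bibitem[Sho97]{Sho97} V. Shoup. Lower bounds for discrete logarithms and related problems. In \emph{EUROCRYPT}, 1997.

\bibitem[STV01]{STV01} M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. \emph{JCSS}, 62(2), 2001.

\bibitem[TTV09]{TTV09} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[Vad17]{Vad17} S. Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\end{thebibliography}

\end{document}
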